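\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mth}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\1}{\mathbf 1}
\newcommand{\bg}{\mathbf g}
\newcommand{\calC}{{\mathscr C}}
\newcommand{\calD}{{\mathscr D}}
\newcommand{\calL}{{\mathscr L}}
\newcommand{\calO}{{\mathscr O}}
\newcommand{\calR}{{\mathscr R}}
\newcommand{\calS}{{\mathscr S}}
\newcommand{\calW}{{\mathscr W}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\d}{\partial}
\newcommand{\dbar}{\bar\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\fii}{\varphi}

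\begin{document}

\title[Gaussian divisible matrices at the hard edge]{Hard edge universality for Gaussian divisible matrices with independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We condition a complex i.i.d.\ matrix to have its spectrum in the unit disk. The entries have a Gaussian component of any fixed positive size, and the remaining part is bounded or satisfies a logarithmic Sobolev inequality. We prove that the eigenvalues near the wall converge to the hard edge point field of normal matrix theory. We also find the probability of the conditioning event, which is of order $e^{-c\sqrt n}$, up to a factor $1+o(1)$.
\end{abstract}

\maketitle

\section{Introduction and main result}

A planar Coulomb gas can be given a hard edge by making the potential infinite off the droplet. Equivalently, one conditions on the event that no particle leaves the droplet. (Such an edge is also called soft/hard. We follow the terminology of \cite{A}.) For the Ginibre ensemble the resulting boundary profile was computed in \cite{S,AKM}. Ameur \cite{A} obtained the same limit for normal matrices with a radially symmetric potential and conjectured that symmetry is unnecessary. Cronvall and Wennman \cite{CW} proved this for real-analytic potentials and droplets with analytic boundary.

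The description by conditioning makes sense for every random matrix. One may therefore ask whether the hard edge point field belongs to Coulomb gases only, or is also the limit for matrices with independent entries. Their eigenvalues have neither an explicit density nor a known determinantal structure.

Without conditioning, the edge of an i.i.d.\ matrix is well understood. The local statistics \cite{CES1} and the Gumbel law for the spectral radius \cite{CEX} are universal. These theorems compare probabilities up to a small additive error. But about $\sqrt n$ eigenvalues normally lie outside the unit disk, and the event that there are none has Ginibre probability of order $e^{-c\sqrt n}$. At the other extreme, the large deviation principle in \cite{Ha} has speed $n$ and does not see this scale. We shall prove a comparison with small \emph{relative} error, which is what conditioning requires.

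\subsection{Basic setup}
Let $g$ be a standard complex Gaussian variable. We call a complex random variable $x$ \emph{admissible} if
\[
x=\sqrt{1-t_0}\,a+\sqrt{t_0}\,g\qquad\text{for some }0<t_0<1,
\]
where $a$ is independent of $g$, $\E a=\E a^2=0$, $\E|a|^2=1$, and the law of $a$ satisfies a logarithmic Sobolev inequality. The last condition may be replaced by boundedness of $a$. Indeed, the sum of a bounded variable and an independent Gaussian satisfies such an inequality \cite{BGMZ}, so it suffices to move half of the Gaussian component into $a$. Thus $a$ may be discrete, $t_0$ may be as small as we please, and no moments beyond the second need match those of $g$. We put
\[
\kappa=\E|x|^4-2 .
\]
Let $X$ be the $n\times n$ matrix whose entries are independent copies of $x/\sqrt n$, and let $\{\zeta_j\}_1^n$ be its eigenvalues. For $x=g$ we get the Ginibre matrix $G$.

\subsection{Hard edge ensembles}
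Fix $s\in\R$. The \emph{hard edge ensemble} is the system $\{\zeta_j\}_1^n$ conditioned on
\[
E_n=\{|\zeta_j|^2\le 1+s/\sqrt n\ \text{ for all }j\}.
\]
The principal case is $s=0$. By Kostlan's theorem \cite{K}, the set of numbers $n|\zeta_j|^2$ for $G$ is distributed as a set of independent Gamma variables $\Gamma_1,\dots,\Gamma_n$ with $\E\Gamma_j=j$. Hence the Ginibre probability of $E_n$ is
\[
P_n=\prod_{j=1}^n\Prob(\Gamma_j\le n+s\sqrt n).
\]
Its logarithm is of order $\sqrt n$; cf.\ \cite{LGMS}.

\subsection{Scaling limit}
Fix $\omega$ with $|\omega|=1$ and rescale by $z_j=\sqrt n\,(\zeta_j/\omega-1)$. Define
\[
\gamma(z)=\frac{e^{-z^2/2}}{\sqrt{2\pi}},\qquad \fii(u)=\int_u^\infty\gamma,\qquad
H_s(z)=\int_{-\infty}^0\frac{\gamma(z-u)}{\fii(u-s)}\,du .
\]
Then $H_0$ is the hard edge plasma function of \cite{A}. The value at the wall is
\[
\ell:=H_s(s)=-\log\fii(-s).
\]

\begin{mth}\label{T1}
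Suppose that $x$ is admissible, and let $n\to\infty$.

(i) Conditionally on $E_n$, the system $\{z_j\}_1^n$ converges in law to the determinantal point field in $\{z+\bar z<s\}$ whose kernel with respect to $d^2z/\pi$ is
\[
e^{z\bar w-|z|^2/2-|w|^2/2}\,H_s(z+\bar w).
\]

(ii) $\Prob(E_n)=(1+o(1))\,e^{\kappa\ell^2/2}\,P_n$. In particular, the probability that $X$ has spectral radius at most $1$ equals
\begin{equation}\label{explicit}
\exp\Big(\sqrt n\int_{-\infty}^0\log\fii(u)\,du+\frac16\int_{-\infty}^0\frac{(u^2-1)\gamma(u)}{\fii(u)}\,du+\frac\kappa2\log^22+o(1)\Big).
\end{equation}
\end{mth}

The comparison behind this theorem does not use the shape of the wall. The next result applies, for instance, to the indicator function of any Borel set containing the disk $|\zeta|\le1-n^{-1/3}$. Throughout the paper we write
\[
m=\sqrt n\,\log n .
\]

\begin{mth}\label{T2}
Suppose that $x$ is admissible. Let $\phi:\C\to[0,1]$ be a Borel function equal to $1$ for $|\zeta|\le 1-n^{-1/3}$, and put $\Pi_X=\E\prod_j\phi(\zeta_j)$. For large $n$, uniformly in $\phi$,
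\[
|\log(\Pi_X+e^{-m})-\log(\Pi_G+e^{-m})|\le n^{1/3}.
\]
If $\kappa=0$, then $\Pi_X+e^{-m}=(1+O(n^{-1/21}))(\Pi_G+e^{-m})$.
\end{mth}

\subsection{Comments}
Our class of matrices is the non-Hermitian counterpart of the one studied by Johansson \cite{J}. We do not treat real entries or entries without a Gaussian component. Convergence in Theorem \ref{T1} is convergence of point processes; we do not prove pointwise convergence of correlation functions.

The factor $e^{\kappa\ell^2/2}$ has a simple heuristic meaning. The variable $\Tr XX^*$ has variance $1+\kappa$. The excess variance acts as a random dilation of the spectrum, which moves the wall by a distance of order $1/n$ against the pressure $\ell$. The same cumulant enters the central limit theorem for linear statistics \cite{CES2}.

Several known ideas enter the proof. Revealing a Gaussian matrix on adaptively chosen vectors is the conditioning technique used in \cite{Bo}. That functions of few queries have small low-order coefficients is a principle of Schramm and Steif \cite{SS}. We also use second moments of minors as in \cite{BCG}, the partial Schur decomposition as in \cite{MO}, cumulant interpolation as in \cite{LP}, and loop equations on the unitary group as in \cite{GN}. The analysis of loop equations in \cite{GN} needs a small coupling constant. Here the coupling is not small. Its role is taken over by the ratio $k/n$, where $k$ is the number of matrix--vector products needed to locate the outer eigenvalues.

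\subsection{Notation}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\tr=n^{-1}\Tr$. Constants $C,c>0$ may depend on the law of $x$ and on fixed parameters.

A quantity is \emph{negligible} if it is $O(\exp(-n^{1/2+\delta}))$ for some $\delta>0$, and an event is negligible if its probability is. We write $\xi\prec\xi'$ or $\xi=O_\prec(\xi')$ if, for each $\eps>0$, the event $|\xi|>n^\eps\xi'$ is negligible. Such bounds are uniform in the parameters present. If $\xi\prec\xi'$, $\xi'\ge e^{-2m}$ and $\E|\xi|^2\le n^C$, then $\E|\xi|\le n^\eps\E\xi'$ for each $\eps>0$ and large $n$.

\section{Some preparations}

\subsection{Outline of strategy}
Put
\[
t=t_0/2,\qquad r=\sqrt{1-t},\qquad \theta_0=\sqrt{1-t_0}/r<1,\qquad k=\lfloor n^{4/5}\rfloor .
\]
For $0\le\theta\le1$ let $A=A_\theta$ have entries $a_e/\sqrt n$, $e=(i,j)$, where the $a_e$ are independent copies of $\theta a+h$ and $h=\sqrt{1-\theta^2}\,g$. They satisfy a logarithmic Sobolev inequality uniformly in $\theta$. With $G$ independent of $A$, the matrix $rA+\sqrt t\,G$ is Ginibre for $\theta=0$ and has the law of $X$ for $\theta=\theta_0$.

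We first show that the outer eigenvalues can be read off from $k$ matrix--vector products. Averaging a function of these data over $G$ gives a function $\Psi(A)$. In Section \ref{sec3} we prove that the gradient of $\Psi$ lies, to high relative accuracy, in the span of a few words in $A$ and $A^*$. This turns the dependence on $\theta$ into a heat equation, which we solve in Section \ref{sec4}.

Let $\kappa_{pq}$ be the joint cumulant of $p$ copies of $a$ and $q$ copies of $\bar a$. For $l\ge3$ and smooth $f$ with derivatives of polynomial growth,
\begin{equation}\label{interp}
\begin{split}
\frac d{d\theta}\E f(\theta a+h)&=\sum_{3\le p+q<l}\frac{(p+q)\theta^{p+q-1}\kappa_{pq}}{p!\,q!}\,\E(\d^p\dbar^qf)(\theta a+h)\\
&\quad+O\Big(\E\big[(1+|a|)^l\sup_{0\le\sigma\le1}|\nabla^lf(\sigma a+h)|\big]\Big).
\end{split}
\end{equation}
Indeed, the left side is $\E[(a\d+\bar a\dbar-2\theta\d\dbar)f]$ by Gaussian integration by parts. For fixed $h$ this agrees with the sum when $f$ is a polynomial of degree less than $l$. Taylor's formula at $h$ gives the general case.

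\subsection{Preliminaries on words}
A \emph{run} in a word $w$ in the letters $A,A^*$ is a maximal string of equal letters. For fixed $J$, let $\calW_J$ be the set of words with at most $J$ runs and length at most $J\log n$. Its cardinality is bounded by a power of $\log n$. Let $\tau(w)$ be the moment of $w$ in a circular element, that is, the number of non-crossing pairings of the letters $A$ with the letters $A^*$; see \cite{MS}.

\begin{lem}\label{words}
(i) Fix $\beta>1$. Outside an event of probability $Ce^{-cn}$ we have $\|A\|\le3$, and $\|B^p\|\le C\beta^p$ for all $p$ and all $B$ with $\|B-A\|\le1/\log n$.

(ii) For $w\in\calW_J$,
\[
\|w(A)\|\prec1,\qquad \tr w(A)-\tau(w)\prec n^{-1/2},\qquad w(A)_{ii}-\tau(w)\prec n^{-1/4}.
\]
The first two bounds persist if one $a_e$ is changed arbitrarily by at most $2n^{1/3}$.
\end{lem}

\begin{proof}
The Bai--Yin theorem \cite[Theorem 5.17]{BS} states that $\limsup\|A^p\|\le p+1$ almost surely for fixed $p$. This is uniform in $\theta$, since we may take $A_\theta=\theta A_1+\sqrt{1-\theta^2}A_0$. Choose $p$ with $p+3<\beta^p$. By concentration, outside probability $Ce^{-cn}$ the matrix $A$ is within any prescribed distance of the set $\{\|A\|\le5/2,\ \|A^p\|\le p+2\}$. Submultiplicativity gives (i).

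Taking $\beta$ close to $1$ we obtain $\|w(A)\|\le n^\eps$ outside probability $Ce^{-cn}$. Since $\E\|A\|^j\le C^j$ for $j\le n$, the same bound holds in $L^q$ for $q\le n^{3/4}$. The logarithmic Sobolev inequality implies $\|f-\E f\|_{L^q}\le C\sqrt q\,\|\nabla f\|_{L^q}$ for functions of the $a_e$ \cite{AS}. With $q=n^{1/2+\delta}$ this shows that $w(A)_{ii}$ and $\tr w(A)$ deviate from their means by $O_\prec(n^{-1/4})$ and $O_\prec(n^{-3/4})$ respectively. The two means coincide by permutation symmetry.

A third derivative of $\tr w(A)$ in $a_e$ is $O(n^{-5/2+\eps})$ wherever (i) applies. So \eqref{interp} with $l=3$ gives $\E\tr w(A)=\E\tr w(G)+O(n^{-1/2+\eps})$.

Wick's formula gives $\E\tr w(G)=\tau(w)+\sum_{j\ge1}N_jn^{-2j}$, where $N_j$ counts the pairings $\pi$ of genus $j$. The cycle lengths $d$ of $i\mapsto\pi(i)+1$ satisfy $\sum(d-2)=4j-2$, and there are at most $J$ fixed points. Hence at most $12j+4J$ positions lie outside the $2$-cycles. At all other positions $\pi(i-1)=\pi(i)+1$. Thus $\pi$ is determined by one value together with its behaviour at the exceptional positions, and $N_j\le(J\log n)^{C(j+J)}$. This proves the three bounds.

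A change of one $a_e$ by at most $2n^{1/3}$ is covered by (i), and it changes $\tr w(A)$ by $O_\prec(1/n)$.
\end{proof}

The \emph{Wick word} $\widehat w$ is the sum over all ways of deleting disjoint adjacent pairs $AA^*$ or $A^*A$ from $w$, with a factor $-1$ for each deleted pair. An important example is
\[
W:=\widehat{AA^*A}=AA^*A-2A .
\]
For $w\in\calW_J$ the sum has at most $2^J$ terms, all in $\calW_J$. The Wick words are orthonormal for $\tau$, because in the Fock space model of a circular element they send the vacuum to the standard basis. It is immediate from the definition that
\begin{equation}\label{wick}
\frac d{d\sigma}\Big|_{0}\widehat w(A+\sigma Z)=\sum_{w=w'Aw''}\widehat{w'}Z\widehat{w''}+\sum_{w=w'A^*w''}\widehat{w'}Z^*\widehat{w''}.
\end{equation}

\subsection{Krylov frames}
Let $B$ be a deterministic matrix and put $X_B=rB+\sqrt t\,G$. Let $v$ be an independent uniform unit vector. Applying the Gram--Schmidt process to $v,X_Bv,\dots,X_B^kv$ gives an orthonormal frame $Q=(q_0,\dots,q_k)$. This is Arnoldi's algorithm. Define an upper triangular matrix $T=(T_{ij})_0^k$ with positive diagonal by
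\[
T_{00}=\sqrt t,\qquad X_Bq_{j-1}=\sum_{i\le j}T_{ij}q_i\quad(1\le j\le k).
\]
Let $N$ be the shift on $\C^{k+1}$ given by $Ne_0=0$, $Ne_j=e_{j-1}$. Then
\begin{equation}\label{arnoldi}
QT=\sqrt t\,\bg+rBQN,\qquad \bg=(v,Gq_0,\dots,Gq_{k-1}).
\end{equation}

From now on $F$ denotes a Borel function of $T$ with $e^{-m}\le F\le2$, and
\[
\Psi(B)=\E F(T).
\]
All estimates are uniform in $F$.

\begin{lem}\label{krylov}
(i) The vectors $Gq_0,\dots,Gq_{k-1}$ are independent centered complex Gaussians with covariance $I/n$, independent of $v$. There is a measure $\mu$, not depending on $B$, such that $(Q,T)$ has the law
\begin{equation}\label{law}
\exp\Big(-\frac nt\|QT-rBQN\|_2^2\Big)\,dQ\,d\mu(T),
\end{equation}
where $dQ$ is the uniform measure on orthonormal frames.

(ii) Put $\|Z\|_*=\min(\|Z\|_2,\sqrt k\|Z\|)$. The real directional derivatives of $\Psi$ satisfy
\[
|\nabla^l\Psi(B)[Z_1,\dots,Z_l]|\le C_l\,\Psi(B)\prod_{i=1}^l\sqrt{nm}\,\|Z_i\|_* .
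\]
\end{lem}

\begin{proof}
The vector $q_j$ is determined by $v,Gq_0,\dots,Gq_{j-1}$ and is orthogonal to $q_0,\dots,q_{j-1}$. Induction gives the first assertion. It also shows that, given $\bg$, the restriction of $G$ to the orthogonal complement of $q_0,\dots,q_{k-1}$ is still standard Gaussian. Let $P$ be the projection onto the span of these vectors. Conditioning the Cameron--Martin density on $\bg$ gives
\begin{equation}\label{CM}
\Psi(B+Z)=\E\Big[F(T)\exp\Big(\frac{2nr}{\sqrt t}\re\Tr(ZP)^*G-\frac{nr^2}t\|ZP\|_2^2\Big)\Big].
\end{equation}
For $B=0$, unitary invariance makes $Q$ uniform and independent of $T$. Then \eqref{CM}, for arbitrary bounded functions of $(Q,T)$, yields \eqref{law}.

The sum $n\Tr(ZP)^*G=n\sum_{j<k}(Zq_j)^*Gq_j$ has conditionally Gaussian increments with total variance at most $n\|Z\|_*^2$. Its $L^q$ norm is therefore at most $C\sqrt{nq}\,\|Z\|_*$. Differentiate \eqref{CM} at $Z=0$ and apply H\"older's inequality with $q=m$. Since $\Psi^{-1/m}\le e$, we obtain (ii).
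\end{proof}

\subsection{Discarding the remaining vectors}
Put $y_*=n^{1/4}\log n$.

\begin{lem}\label{discard}
Let $\phi$ be as in Theorem \ref{T2}. One can choose $F$ so that, for each $0\le\theta\le1$ and $|y|\le y_*$,
\[
\Big|\Psi(e^{y/n}A)-e^{-m}-\E\Big[\prod_j\phi(\zeta_j)\,\Big|\,A\Big]\Big|\le e^{-2m}
\]
outside a negligible event. Here the $\zeta_j$ are the eigenvalues of $re^{y/n}A+\sqrt t\,G$.
\end{lem}

\begin{proof}
Write $B=e^{y/n}A$, $X=X_B$, $\chi(\zeta)=\det(\zeta-X)$, $\delta=\exp(-n^{0.52})$ and $\Omega=\{|\zeta|\ge1-n^{-1/4}\}$. We discard negligible events without comment. In particular $\|X\|\le5$.

\emph{Step 1.} If $u$ is a unit eigenvector with eigenvalue $\zeta$, then $X$ has the form $\left(\begin{smallmatrix}\zeta&*\\0&X'\end{smallmatrix}\right)$ in an orthonormal basis starting with $u$. This change of variables has Jacobian $|\det(\zeta-X')|^2=|\chi'(\zeta)|^2$. For $\Theta\ge0$ it gives
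\begin{equation}\label{KR}
\E\Big[\sum_j\Theta(\zeta_j,X)\,\Big|\,A\Big]=\frac{(n/t)^n}{\pi(n-1)!}\iint e^{-n|(\zeta-rB)u|^2/t}\,\E'\big[|\det(\zeta-X')|^2\,\Theta\big]\,du\,d^2\zeta .
\end{equation}
Here $du$ is the uniform probability measure on the sphere. The expectation $\E'$ is over the last $n-1$ columns, whose Gaussian law does not depend on $\zeta$.

As a function of $\zeta$ alone, the weight in \eqref{KR} is a multiple of $h(\zeta)=|\det(\zeta-X')|^2e^{-n|\zeta-ru^*Bu|^2/t}$. The standard Fock space estimates give
\[
\sup h\le Cn\int h,\qquad \int|\nabla h|\le C\sqrt n\int h .
\]
By the first, the expected number of eigenvalues within $\delta$ of another one is $O(n^3\delta^2)$. So we may assume that the eigenvalues are $\delta$-separated. Next let $\tilde\phi$ be a mollification of $\phi$ at scale $\delta$. By the second estimate, $|\int(\tilde\phi-\phi)h|\le C\delta\sqrt n\int h$. Interpolating linearly between $\phi$ and $\tilde\phi$, we see that $\E[\prod\phi(\zeta_j)|A]$ changes by $O(n^{3/2}\delta)$ when $\phi$ is replaced by $\tilde\phi$.

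We also need a lower bound for $\chi'$. We have $e^{-n\sigma/t}\le(t/e)^n\sigma^{-n}$ for $\sigma>0$, and $\int|Yu|^{-2n}du=|\det Y|^{-2}$ for invertible $Y$. Thus, by \eqref{KR}, the expected number of eigenvalues with $|\zeta|\le5$ and $|\chi'(\zeta)|\le\delta|\det(\zeta-rB)|$ is $O(\sqrt n\,\delta^2)$. Moreover $\log\det(I-rB/\zeta)=-\sum_pr^p\Tr B^p/(p\zeta^p)\prec n^{1/2}$ on $\Omega$, by Lemma \ref{words}. Hence
\begin{equation}\label{deriv}
|\chi'(\zeta_j)|\ge\delta^2|\zeta_j|^n\qquad(\zeta_j\in\Omega).
\end{equation}

\emph{Step 2.} Let $d(\zeta)$ be the minimum of $|(\zeta-X)u|$ over unit vectors in the span of $q_0,\dots,q_{k-1}$. It is determined by $T$. We claim that
\begin{equation}\label{resid}
\min_j|\zeta-\zeta_j|\le d(\zeta)/\delta\quad(\zeta\in\C),\qquad d(\zeta_j)\le\exp(-n^{0.58})\quad(\zeta_j\in\Omega).
\end{equation}
Let $\pi_j$ be the spectral projections of $X$. By \cite[Theorem 1.5]{BKMS} and scaling, the conditional mean of $\sum_{|\zeta_j|<6}\|\pi_j\|^2$ is $O(n^2)$. So $\sum\|\pi_j\|\le1/\delta$, and the first inequality follows from $(\zeta-X)^{-1}=\sum\pi_j/(\zeta-\zeta_j)$.

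For the second, write $\operatorname{adj}(\zeta-X)=\sum_{i<n}\zeta^{n-1-i}Y_i$. The matrix $Y_i$ is a polynomial of degree $i$ in $X$. Each of its entries is a signed sum of at most $n\cdot n!/(n-i)!$ distinct square-free monomials of degree $i$ in the entries of $X$. These monomials are orthogonal, so
\[
\E\|Y_i\|_2^2\le n^3\exp(-i^2/2n+Ci/\sqrt n).
\]
Therefore $\|Y_i\|\le e^{-i^2/8n}$ for all $i\ge k$.

Let $\zeta\in\Omega$ be an eigenvalue with unit left eigenvector $u'$. We may assume $|u'^*v|\ge\delta$. The vector $\zeta^{1-n}\operatorname{adj}(\zeta-X)v$ is annihilated by $\zeta-X$, and by \eqref{deriv} its norm is at least $\delta^3/2$. It differs by at most $\exp(-n^{0.6}/9)$ from $\sum_{i<k}\zeta^{-i}Y_iv$, which lies in the span of $q_0,\dots,q_{k-1}$. This proves \eqref{resid}.

\emph{Step 3.} Choose measurably a maximal $\exp(-n^{0.55})$-separated subset $\Lambda(T)$ of the compact set $\{\zeta\in\Omega;\ d(\zeta)\le\exp(-n^{0.58})\}$. By \eqref{resid} and $\delta$-separation, its points lie within $\exp(-n^{0.57})$ of distinct eigenvalues, and every eigenvalue in $\Omega$ is accounted for. The function $\tilde\phi$ has Lipschitz constant $O(1/\delta)$ and equals $1$ off $\Omega$. So $\prod_{\Lambda(T)}\tilde\phi-\prod_j\tilde\phi(\zeta_j)$ has negligible $L^1$ norm. Take $F=e^{-m}+\prod_{\Lambda(T)}\tilde\phi$ and apply Markov's inequality.
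\end{proof}

\section{Loop equations and the heat flow}\label{sec3}

\subsection{Basic definitions}
For real $y,b$ with $|y|\le y_*$ and $b$ in a fixed bounded set, put
\[
B_{y,b}=e^{y/n}\Big(A+\frac bnW\Big),\qquad \Psi_{y,b}(A)=\Psi(B_{y,b}).
\]
To a polynomial $w$ in $A,A^*$ we attach the vector fields
\[
\calD_w=\frac1n\sum_ew(A)_e\frac{\d}{\d A_e},\qquad \calR_w=\calD_w+\bar\calD_w .
\]
A \emph{derived function of order $l$} is obtained from $\Psi_{y,b}$ by applying $l$ fields $\calD_{\widehat w}$ or $\bar\calD_{\widehat w}$, with $w$ in some fixed $\calW_J$. Applying one or more of these fields to $B_{y,b}$ gives a matrix of norm $O_\prec(1/n)$. Since $\sqrt{mk/n}\prec n^{3/20}$, Lemma \ref{krylov} shows that a derived function $\Phi$ of order $l$ satisfies
\begin{equation}\label{size}
\Phi\prec n^{3l/20}\,\Psi_{y,b}.
\end{equation}
The matrices $\calR_AB_{y,b}-\d_yB_{y,b}$, $\calR_A^2B_{y,b}-\d_y^2B_{y,b}$ and $\calR_WB_{y,b}-\d_bB_{y,b}$ have norm $O_\prec(n^{-2})$. Hence, in the same way,
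\begin{equation}\label{flows}
(\calR_A^2-\d_y^2)\Psi_{y,b}\prec n^{-1/2}\Psi_{y,b},\qquad(\calR_W-\d_b)\Psi_{y,b}\prec n^{-1/2}\Psi_{y,b}.
\end{equation}

Fix $\beta>1$ with $r\beta^2<1$, and put $\eps_n=n^{-1/10}$, so that $k/n\le\eps_n^2$. We call $B$ \emph{regular} if
\[
\|B^p\|\le C_0\beta^p,\qquad|\tr B^{*p}B^q-\delta_{pq}|\le\eps_n\beta^{p+q}\qquad(p,q\ge0).
\]
For a suitable $C_0$, all $B_{y,b}$ are regular outside a negligible event. To see this, use Lemma \ref{words}(ii) for $p+q\le J\log n$, and Lemma \ref{words}(i) with $\sqrt\beta$ for larger $p+q$. Regularity persists when one $a_e$ is changed by at most $2n^{1/3}$.

\subsection{Approximate orthogonality}
On $n\times(k+1)$ matrices define
\[
\calS(Y)=t^{-1/2}(YT-rBYN),\qquad\calC=\calS^*\calS .
\]
By \eqref{law}, the conditional law of $Q$ given $T$ is proportional to $e^{-n\Tr Q^*\calC(Q)}dQ$. With the nilpotent matrix $M=NT^{-1}$ we have $\calS^{-1}(Y)=\sqrt t\sum_pr^pB^pYT^{-1}M^p$, and so
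\begin{equation}\label{Cinv}
\calC^{-1}(Y)=t\sum_{p,q}r^{p+q}B^pB^{*q}\,Y\,M^{*q}(TT^*)^{-1}M^p .
\end{equation}
The matrix
\[
S=\calC(Q)^*Q-I
\]
plays the part of a Lagrange multiplier for the constraint $Q^*Q=I$. The next lemma says that it is small.

\begin{lem}\label{mult}
If $B$ is regular, then outside an event of probability $e^{-k}$,
\begin{equation}\label{goodT}
\|T\|\le C,\qquad\|T^{-1}\|\le2/\sqrt t,\qquad\|M\|\le\beta,
\end{equation}
and $\|S\|\le C\eps_n$.
\end{lem}

\begin{proof}
By Lemma \ref{krylov}(i), the Hanson--Wright inequality and a net on the unit sphere of $\C^{k+1}$, we may assume that
\[
\|\bg^*B^{*p}B^q\bg-\delta_{pq}I\|\le C\eps_n\beta^{p+q}\qquad(p,q\le k+1).
\]
Suppose for the moment that the last two bounds in \eqref{goodT} hold. Insert the series $Q=\calS^{-1}(\bg)$. With errors measured in operator norm,
\begin{equation}\label{three}
\bg^*Q=\sqrt t\,T^{-1}+O(\eps_n),\quad\bg^*BQ=O(\eps_n),\quad Q^*B^*BQ=Q^*Q+O(\eps_n).
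\end{equation}
Now \eqref{arnoldi} gives $T^*T=tI+r^2N^*N+O(\eps_n)$. Since $t+r^2=1$, the matrix $tI+r^2N^*N$ dominates both $tI$ and $N^*N$. We obtain the stronger bounds
\[
\|T\|\le1+O(\eps_n),\qquad\|T^{-1}\|\le t^{-1/2}+O(\eps_n),\qquad\|M\|\le1+O(\eps_n).
\]

To remove the provisional assumption, keep $\bg$ fixed and replace $(r,t)$ in \eqref{arnoldi} by $(r',1-r'^2)$, $0\le r'\le r$. The equation determines $(Q,T)$ column by column, and continuously in $r'$ as long as $T$ is invertible. At $r'=0$ we have $T^*T=\bg^*\bg$, so \eqref{goodT} holds. By the improvement just proved, it holds up to $r'=r$.

Finally $\calC(Q)^*Q=t^{-1/2}(T\bg^*Q-rN\bg^*BQ)=I+O(\eps_n)$ by \eqref{three}.
\end{proof}

\subsection{Integration over the frame}
The following lemma is the main step of the proof.

\begin{lem}\label{key}
Fix $l$, $J_0$ and $D$. There is $J$ with the following property for large $n$. Let $\Phi$ be a derived function of order at most $l$, formed with words in $\calW_{J_0}$. If $\|A\|\le4$ and $B_{y,b}$ is regular, then the matrix $(\d\Phi/\d\bar A_e)_e$ lies within distance $n^{-D}\Psi_{y,b}(A)$ of the span of $\{w(A);\ w\in\calW_J\}$.
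\end{lem}

\begin{proof}
Write $B=B_{y,b}$. Fix $T$ satisfying \eqref{goodT}, and let $\langle\cdot\rangle$ denote conditional expectation given $T$.

\emph{The loop equation.} For any complex $n\times n$ matrix $\xi$, the derivation $Q\mapsto\xi Q$, $Q^*\mapsto-Q^*\xi$ is a complex combination of generators of the unitary group. Its values therefore have zero integral with respect to $dQ$. Given an $n\times(k+1)$ matrix $E$, take the variable coefficient $\xi=QE^*$. This gives the derivation
\[
\delta_EQ=QE^*Q,\qquad\delta_EQ^*=-E^*,
\]
with divergence $n\Tr E^*Q$. Also
\[
\delta_E\Tr Q^*\calC(Q)=\Tr E^*(Q+QS-\calC(Q)).
\]
Integration by parts yields, for every polynomial $f$ in the entries of $Q,Q^*$,
\[
\langle f\Tr E^*\calC(Q)\rangle=\langle f\Tr E^*QS\rangle-n^{-1}\langle\delta_Ef\rangle .
\]
Multiply by $\calC^{-1}(E)$ and sum over the matrix units $E$. We obtain
\begin{equation}\label{loop}
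\langle Qf\rangle=\langle\calC^{-1}(QS)f\rangle-\frac1n\sum_E\calC^{-1}(E)\langle\delta_Ef\rangle,
\end{equation}
and here $f$ may be matrix valued.

\emph{Observables.} A \emph{chain} is a product of compatible matrices, each of which is $Q$, $Q^*$, $S$ or a coefficient matrix independent of $Q$. An \emph{observable} is an expression
\[
\calO=\alpha\,\omega_0\prod_{i\ge1}\frac1k\Tr\omega_i,
\]
where $\alpha$ is a scalar, $\omega_0$ is an $n\times n$ chain, and each chain $\omega_i$ factors through $\C^{k+1}$. Its \emph{weight} is $|\alpha|$ times the product of the norms of the coefficient matrices, times one factor $\eps_n$ for each $S$. The number of factors will stay bounded. Thus $\|\calO\|$ is at most $C$ times the weight when $\|S\|\le C\eps_n$, and at most $n^C$ times the weight in any case.

Call $\calO$ \emph{terminal} if $\omega_0$ does not involve $Q$. Then $\langle\calO\rangle$ is a scalar multiple of $\omega_0$. Otherwise $\omega_0$ begins with an $n\times n$ coefficient followed by $Q$, and we apply \eqref{loop} to this $Q$. By \eqref{Cinv}, regularity and \eqref{goodT}, $\calC^{-1}$ is a sum of maps $Y\mapsto LYK$ with $\sum\|L\|\|K\|\le C$.

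The first term in \eqref{loop} has one more factor $S$. For the second, apply the product rule. When $\delta_E$ falls on a factor $S$, write that factor out as $\calC(Q)^*Q-I$. Each resulting term contains $E^*$ exactly once. We sum over $E$ by means of
\[
\sum_EEYE^*=(\Tr Y)I,\qquad\sum_EE\Tr(E^*Y)=Y .
\]
If $E^*$ lies in $\omega_0$, we get a new normalized trace of a $(k+1)\times(k+1)$ chain and a factor $k/n$. If $E^*$ lies in a trace, that trace is joined to $\omega_0$ and we get a factor $1/(nk)$. In both cases we gain at least $\eps_n^2$ and lose at most one factor $S$.

Consequently $\langle\calO\rangle$ is a sum of expectations of observables whose total weight is at most $C\eps_n$ times that of $\calO$. After $j$ rounds we are left with terminal observables and a remainder of relative weight $C_j\eps_n^j$.

\emph{Conclusion.} Differentiate \eqref{law} under the integral sign. This expresses $(\d\Phi/\d\bar A_e)_e$ as $\E[F(T)\sum\calO]$. The $n\times n$ coefficients of these observables are words in $A,A^*$ with boundedly many runs and length $O(\log n)$. When \eqref{goodT} holds, their total weight is at most $n^C$. The other values of $T$ make a negligible contribution, by Lemma \ref{mult} and the Cauchy--Schwarz inequality.

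Perform a sufficiently large, fixed number of rounds. In each use of \eqref{Cinv}, put the terms with $p+q>C'\log n$ into the remainder, with $C'$ large. The remainder then has total weight at most $n^{-D-2}$. By Lemma \ref{mult}, its contribution has operator norm at most $Cn^{-D-2}(\E F+n^Ce^{-k})$.

The terminal observables contribute a linear combination of products of boundedly many original coefficients and powers $B^p$, $B^{*p}$ with $p\le C'\log n$. The total weight is at most $n^C$. Finally, expand each power of $B$ in terms of $A$ and $bW/n$. Terms with more than a sufficiently large fixed number of factors $bW/n$ can be put into the remainder. The others belong to the span of some $\calW_J$.
\end{proof}

\subsection{Derivatives in one entry}
Write $\d_e=\d/\d a_e$.

\begin{lem}\label{entry}
For $l\le21$, every derivative of $\Psi_{y,b}$ of order $l$ in $a_e,\bar a_e$ is $O_\prec(n^{-7l/20}\Psi_{y,b})$. This persists if $a_e$ is changed by at most $n^{1/3}$. Moreover, for $3\le p+q\le20$,
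\[
\sum_e\d_e^p\dbar_e^q\Psi_{y,b}=\1_{p=q=2}\big(\tfrac12\calR_A^2+\calR_W\big)\Psi_{y,b}+O_\prec(n^{-1/20}\Psi_{y,b}).
\]
\end{lem}

\begin{proof}
We suppress the factor $\Psi_{y,b}$ in all bounds. By Lemma \ref{words}, the Gram matrix $\Sigma_{ww'}=\tr\widehat w(A)^*\widehat{w'}(A)$, $w,w'\in\calW_J$, is $I+O_\prec(n^{-1/2})$. For a derived function $\Phi$, orthogonal projection and Lemma \ref{key} give
\begin{equation}\label{proj}
\dbar_e\Phi=n^{-1/2}\sum_{w,w'\in\calW_J}\widehat w(A)_e\,(\Sigma^{-1})_{ww'}\,\bar\calD_{\widehat{w'}}\Phi+O_\prec(n^{-D}).
\end{equation}
Conjugation gives the corresponding formula for $\d_e\Phi$.

This identity may be differentiated. Indeed, it holds when $a_e$ ranges over a disk of radius $1/n$, on which $\Psi_{y,b}$ varies by a bounded factor. By Lemma \ref{krylov}(ii), the derivatives of the error of order up to $22$ are $O_\prec(n^C)$, where $C$ does not depend on $D$ or $J$. For large $D$, interpolation between derivatives makes those of order up to $21$ of size $O_\prec(n^{-20})$.

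Now iterate \eqref{proj}, enlarging $J$ at each stage. A derivative of $\Psi_{y,b}$ of order $l$ becomes a sum over partitions of the $l$ differentiations into groups. The first member of a group produces a vector field and an entry $n^{-1/2}\widehat w(A)_e$, or its conjugate. The other members act on this entry by \eqref{wick}. A differentiation of $\Sigma^{-1}$ gains an additional factor $1/n$, and we treat such terms as errors.

With $e=(i,j)$, the derivative is therefore, up to $O_\prec(n^{-1-7l/20})$, a sum of $O_\prec(1)$ terms
\begin{equation}\label{term}
n^{-l/2}\cdot(\text{a product of $l$ entries of Wick words})\cdot\Xi .
\end{equation}
The $2l$ indices of the entries consist of $l$ copies of $i$ and $l$ copies of $j$. The factor $\Xi$ is a derived function of order at most $l$ multiplied by entries of inverse Gram matrices. It does not depend on $e$, and $\Xi\prec n^{3l/20}$ by \eqref{size}. This proves the first assertion. We have used only bounds which persist under a change of $a_e$, so the second follows too.

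In the sum over $e$, the first assertion disposes of the terms with $i=j$ and of all orders $l\ge6$. Let $i\ne j$. The number of off-diagonal entries in \eqref{term} has the parity of $l$. For words $Y,Y',Y''$, the bound $\|w(A)\|\prec1$ gives
\[
\sum_{i\ne j}|Y_{ij}|^2\prec n,\qquad\sum_{i\ne j}|Y_{ij}|\prec n^{3/2},\qquad\sum_{i\ne j}Y'_{ii}Y_{ij}Y''_{jj}\prec n .
\]
Thus order $3$ contributes $O_\prec(n^{1-21/20})$ and order $5$ contributes $O_\prec(n^{3/2-35/20})$. Terms of order $4$ with off-diagonal entries contribute $O_\prec(n^{1-28/20})$.

There remain the terms of order $4$ with only diagonal entries. In such a term the matrix units inserted by each group must alternate between the positions $(i,j)$ and $(j,i)$. Each group then has as many $\d_e$ as $\dbar_e$, so $p=q=2$. By Lemma \ref{words},
\[
\frac1n\sum_i\widehat w(A)_{ii}\,\widehat{w'}(A)_{ii}\prec n^{-1/2}
\]
unless both words are empty. Here there are at most two groups, so $\Xi\prec n^{3/10}$. With an error $O_\prec(n^{-1/5})$ we may therefore keep only the terms in which all four words are empty, and replace $\Sigma^{-1}$ by $I$.

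By \eqref{wick}, a group of two must then come from the word $A$, and a group of four from $AA^*A$. There are two pairings into groups of two, and two ways to distribute a group of four over $AA^*A$. If the two $\dbar_e$ are applied first, the sum is thus $(2\bar\calD_A^2+2\bar\calD_W)\Psi_{y,b}$. If the order is $\dbar_e,\d_e,\d_e,\dbar_e$, it is $(2\calD_A\bar\calD_A+2\bar\calD_W)\Psi_{y,b}$. The average of these two expressions and their conjugates is $(\frac12\calR_A^2+\calR_W)\Psi_{y,b}$.
\end{proof}

\begin{cor}\label{heat}
The function $U(\theta,y,b)=\E\Psi_{y,b}(A_\theta)$ satisfies
\[
\d_\theta U=\kappa_{22}\theta^3\big(\tfrac12\d_y^2+\d_b\big)U+O(n^{-1/21})\,U,\qquad|\d_\theta U|\le n^{0.31}U .
\]
\end{cor}

\begin{proof}
Apply \eqref{interp} with $l=21$ to each entry. We have $a\prec n^{1/4}$. By the first derivative bound in Lemma \ref{entry}, $\Psi_{y,b}$ varies by a bounded factor on the segment in the remainder term. The remainders therefore add up to at most $n^{2+21/4-147/20+\eps}U=n^{-1/10+\eps}U$. For the other terms use Lemma \ref{entry}, together with \eqref{flows} for the equation and \eqref{size} for the inequality.
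\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Take $F$ from Lemma \ref{discard}. Then $U(0,0,0)$ and $U(\theta_0,0,0)$ equal $\Pi_G+e^{-m}$ and $\Pi_X+e^{-m}$ up to $O(e^{-2m})$. Integrate Corollary \ref{heat} in $\theta$, noting that $\kappa=r^4\theta_0^4\kappa_{22}$.
\end{proof}

\section{The hard edge scaling limit}\label{sec4}

For a continuous, compactly supported $f\ge0$ put
\[
\phi_f(\zeta)=\1_{\{|\zeta|^2\le1+s/\sqrt n\}}\exp\big(-f(\sqrt n(\zeta/\omega-1))\big).
\]
Let $\calL(f)$ be the expectation of $e^{-\sum f(z_j)}$ for the point field in Theorem \ref{T1}. Apart from \eqref{explicit}, that theorem follows from
\begin{equation}\label{goal}
P_n^{-1}\,\E\prod_j\phi_f(\zeta_j)\to e^{\kappa\ell^2/2}\calL(f).
\end{equation}
We let $F$ correspond to $\phi_f$ as in Lemma \ref{discard}.

\subsection{The Gaussian endpoint}
In this subsection the $\zeta_j$ are Ginibre eigenvalues. Put
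\[
\psi(u)=(1+1/n-u)^2,\qquad Y=\sum_j\psi(|\zeta_j|^2)-\E\sum_j\psi(|\zeta_j|^2).
\]
Kostlan's theorem gives $\Var Y\to\int_0^14(1-u)^2u\,du=1/3$.

\begin{lem}\label{radial}
If $c_n=1+o(n^{-1/2})$ and $\alpha_n\to\alpha\in\R$, then
\[
\E\Big[e^{\alpha_nY}\prod_j\phi_f(c_n\zeta_j)\Big]=\big(e^{\alpha^2/6}\calL(f)+o(1)\big)P_n\,e^{-(\ell+o(1))n(c_n^2-1)} .
\]
\end{lem}

\begin{proof}
Put $\lambda_n=(n+s\sqrt n)/c_n^2$, and first let $f=0$. If $\mathcal N$ is Poisson with mean $\lambda=n+s\sqrt n+o(\sqrt n)$, the local central limit theorem gives
\[
\frac d{d\lambda}\log\prod_{j=1}^n\Prob(\Gamma_j\le\lambda)=\sum_{j=1}^n\frac{\Prob(\mathcal N=j-1)}{\Prob(\mathcal N\ge j)}\to H_s(s)=\ell .
\]
This accounts for the last factor in the lemma.

Let $\psi_j$ be $\psi(\Gamma_j/n)$ minus its mean. The conditional expectation of $e^{\alpha_n\psi_j}$ given $\Gamma_j\le\lambda_n$ equals $1+\frac12\alpha_n^2\Var\psi_j+O(n^{-3/2})$ for $j\le n-m$. It equals $1+O(n^{-1}\log^2n)$ for the remaining $j$. The product over $j$ tends to $e^{\alpha^2/6}$.

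For general $f$, condition on $n|\zeta_j|^2\le\lambda_n$ for all $j$ and tilt by $e^{\alpha_nY}$. The result is a radially symmetric determinantal ensemble, whose orthogonal polynomials are monomials. Its rescaled $1$-point function inside the wall is
\[
e^{\alpha_n\psi(|\zeta|^2)}\sum_{j<n}\frac{(n|\zeta|^2)^je^{-n|\zeta|^2}}{j!\,h_j},\qquad h_j=\E\big[e^{\alpha_n\psi(\Gamma_{j+1}/n)};\ \Gamma_{j+1}\le\lambda_n\big].
\]
The $h_j$ are bounded below, and $h_j\to\fii(u-s)$ when $(j-n)/\sqrt n\to u$. So this function tends to $H_s(z+\bar z)$ locally uniformly. As in \cite{AKM,A}, the Cauchy--Schwarz inequality, normal families and polarization give locally uniform convergence of the kernels up to cocycles, before multiplication by the indicator of the disk. Hence the Laplace functionals converge to $\calL(f)$.
\end{proof}

Put $c_y^2=r^2e^{2y/n}+t$. This is $n$ times the variance of an entry of $re^{y/n}A+\sqrt t\,G$.

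\begin{lem}\label{endpoint}
For fixed $b$, uniformly for $|y|\le y_*$,
\[
U(0,y,b)=(\calL(f)+o(1))\,P_n\,e^{-(2r^2\ell+o(1))y}.
\]
\end{lem}

\begin{proof}
Now $A$ is Ginibre. We first replace the deformation by a change of measure. Gaussian integration by parts gives
\begin{equation}\label{ibp}
\E\,\calR_W\Phi=2\,\E[\eta\Phi],\qquad\eta=\eta(A)=\Tr\big((AA^*)^2-4AA^*+2I\big).
\end{equation}
The entries of $W$ belong to the third Wiener chaos, so $\eta$ belongs to the fourth. Also $\calR_W\eta=4\tr W^*W=4+O_\prec(n^{-1/2})$, whence $\Var\eta\to2$.

Define $\tilde\eta$ like $\eta$, with $u^2-4u+2$ replaced by a smooth compactly supported function which agrees with it on $[0,100]$. As a function of the $a_e$, $\tilde\eta$ has bounded gradient and a Hessian of norm $O(1/n)$. In particular its exponential moments are bounded. By \eqref{flows} and \eqref{ibp}, the logarithmic derivative in $\sigma$ of
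\[
\E\big[\Psi_{y,\sigma}\exp\big(2(b-\sigma)\tilde\eta-4(b-\sigma)^2\big)\big]
\]
tends to zero. Consequently
\begin{equation}\label{tilt}
U(0,y,b)=(1+o(1))\,\E\big[\Psi_{y,0}\,e^{2b\tilde\eta-4b^2}\big].
\end{equation}

Write $re^{y/n}A+\sqrt t\,G=c_yG_0$. Then $A=\varrho G_0+\sqrt{1-\varrho^2}\,G_1$, where $G_0,G_1$ are independent Ginibre matrices and $\varrho=re^{y/n}/c_y\to r$. Let $\Lambda$ be the diagonal matrix of the eigenvalues $\zeta_j$ of $G_0$, in any order. Given $\Lambda$, the matrix $G_0$ is distributed, up to unitary conjugation, as $\Lambda+V$, where $V$ is the strictly upper triangular part of a Ginibre matrix. Direct expansion gives
\[
\E[\Tr(G_0G_0^*)^2\mid\Lambda]=\sum|\zeta_j|^4+2(1-1/n)\sum|\zeta_j|^2+\mathrm{const}.
\]
Since $\E[\eta(A)|G_0]=\varrho^4\eta(G_0)$, it follows that $\E[\eta|\Lambda]=\varrho^4Y$. When $\|\Lambda\|\le2$, replacing $\eta$ by $\tilde\eta$ changes this by $o(1)$.

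Let $\sigma(\Lambda)^2=\Var(\tilde\eta|\Lambda)$. The Hessian bound and the Gaussian Poincar\'e inequality give
\[
|\sigma(\Lambda)-\sigma(\Lambda')|\le Cn^{-1/2}\|\Lambda-\Lambda'\|_2 .
\]
The empirical measure of the $\zeta_j$ lies in any given weak neighbourhood of the circular law outside probability $e^{-cn^2}$ \cite{PH}. Such an exceptional set cannot affect \eqref{tilt}, because $\tilde\eta=O(n)$. On the rest of $\{\|\Lambda\|\le2\}$, the oscillation of $\sigma(\Lambda)$ is as small as we please. By the law of total variance, $\sigma(\Lambda)^2$ is then as close as we please to $2-r^8/3$.

By \cite[Theorem 2.2]{Ch}, a function of standard Gaussians with variance $\sigma^2$, gradient at most $C$ and Hessian norm at most $C/n$ is within $O(1/(n\sigma^2))$ of a normal variable in total variation. Together with Gaussian concentration this allows us, in \eqref{tilt}, to replace $\E[e^{2b\tilde\eta-4b^2}|\Lambda]$ by $\exp(2b\varrho^4Y-2b^2r^8/3)$. By Lemma \ref{discard},
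\[
U(0,y,b)=(1+o(1))\,e^{-2b^2r^8/3}\,\E\Big[e^{2b\varrho^4Y}\prod_j\phi_f(c_y\zeta_j)\Big]+O(e^{-m}).
\]
Apply Lemma \ref{radial} with $\alpha=2br^4$ along an arbitrary sequence $y=y_n$. The factors depending on $b$ cancel.
\end{proof}

\subsection{Solving the heat equation}
Let $\gamma_\sigma$ be the centered normal density with variance $\sigma$. Put
\[
b(\theta)=\kappa_{22}\theta^4/4,\qquad b_0=b(\theta_0)=\kappa/(4r^4),
\]
and fix $\sigma>|b_0|$ and $y_0\in\R$. For $0\le\theta\le\theta_0$ consider
\[
I(\theta)=\int_{-y_*}^{y_*}U(\theta,y,b_0-b(\theta))\,\gamma_{\sigma-b(\theta)}(y-y_0)\,dy .
\]
Differentiate, use Corollary \ref{heat}, and integrate by parts twice. The boundary terms are $O(e^{-c\sqrt n\log^2n})$, while $I\ge e^{-m}/2$. Hence $I'=O(n^{-1/21})I$. By Lemma \ref{endpoint} and dominated convergence, with $\alpha=2r^2\ell$,
\[
P_n^{-1}\int_{-y_*}^{y_*}U(\theta_0,y,0)\,\gamma_{\sigma-b_0}(y-y_0)\,dy\to\calL(f)\,e^{-\alpha y_0+\alpha^2\sigma/2}.
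\]
The right side is the convolution of $\gamma_{\sigma-b_0}$ with $\calL(f)e^{\alpha^2b_0/2-\alpha y}$, and $\alpha^2b_0=\kappa\ell^2$. Since $y_0$ is arbitrary and $U\ge0$, the continuity theorem for Laplace transforms gives
\begin{equation}\label{vague}
P_n^{-1}U(\theta_0,y,0)\,dy\to\calL(f)\,e^{\kappa\ell^2/2-\alpha y}\,dy\qquad\text{vaguely}.
\end{equation}

It remains to evaluate at $y=0$. For bounded $y$ put $\theta_y=c_ye^{-y/n}\theta_0=\theta_0+O(1/n)$. The matrix $re^{y/n}A_{\theta_y}+\sqrt t\,G$ has the law of $c_yX$. The inequality in Corollary \ref{heat} gives $U(\theta_y,y,0)=(1+o(1))U(\theta_0,y,0)$. So, by Lemma \ref{discard}, we may replace $U(\theta_0,y,0)$ in \eqref{vague} by $\E\prod\phi_f(c_y\zeta_j)$, where the $\zeta_j$ are again the eigenvalues of $X$.

Given $\eps>0$, let $f_+(z)$ and $f_-(z)$ be the maximum and the minimum of $f$ on the closed disk of radius $\eps$ about $z$. For $0\le y\le\eps$ and large $n$,
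\[
\phi_{f_+}(c_y\zeta)\le\phi_f(\zeta)\le\phi_{f_-}(c_{-y}\zeta).
\]
Take products and expectations, average over $y\in[0,\eps]$, and apply \eqref{vague} to $f_\pm$. The limiting field has bounded intensity, so $\calL(f_\pm)\to\calL(f)$ as $\eps\to0$. This proves \eqref{goal}.

Finally let $s=0$, so that $\ell=\log2$. With $u_j=(j-n-\frac12)/\sqrt n$, the Edgeworth expansion of the Poisson distribution reads
\[
\Prob(\Gamma_j\le n)=\fii(u_j)+\frac{(u_j^2-1)\gamma(u_j)}{6\sqrt n}+O(1/n).
\]
The indices $j\le n-m$ contribute $o(1)$ to $\log P_n$. Summing the logarithms of the other factors by the midpoint rule gives \eqref{explicit}. Theorem \ref{T1} is proved. \qed

\end{document}
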